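# Optimizing the Spectral Radius of Graphs with Prescribed Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectral radius of a digraph with prescribed in-degrees can be optimized efficiently, because the adjacency matrices form a product family. We show that, unless P = NP, this does not extend to undirected graphs or to two-sided degree constraints. For every fixed $\varepsilon>0$, it is NP-hard to approximate with additive error $N^{1-\varepsilon}$ the largest spectral radius of a simple graph on $N$ vertices with a given degree sequence. The same holds for the largest and the smallest spectral radius of a loopless digraph with given in-degrees and out-degrees. In all three problems, recognizing an optimal graph is coNP-complete. For undirected maximization without a connectivity constraint, we complement this bound with a polynomial-time approximation scheme.

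**Keywords:** spectral radius, degree sequence, product family, NP-hardness, approximation scheme

**AMS subject classification:** 05C50, 05C07, 68Q17, 90C26.

## 1 Introduction

This paper concerns the extremal spectral radii of graphs whose degrees are prescribed. For $D\in\mathbb Z^N$, let $\mathcal D(D)$ be the set of 0–1 matrices with zero diagonal whose vectors of row sums and of column sums both equal $D$. Its symmetric members form the set $\mathcal G(D)$ of simple graphs with degree sequence $D$. We write $\rho^*(\mathcal M)$ and $\rho_*(\mathcal M)$ for the largest and the smallest spectral radius in a family $\mathcal M$.

Nesterov and Protasov [7] showed that both values can be computed efficiently for *product families*, in which the rows of a nonnegative matrix are chosen independently. Their methods were developed further in [8, 3]. One application, Problem 2 of [7], is the family of digraphs with prescribed in-degrees. Our two families are very close to it: $\mathcal D(D)$ is the intersection of a product family with its transpose, and $\mathcal G(D)$ is the symmetric part of a product family. Linear functions can be optimized over both in polynomial time.

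The undirected problem has its own history. When only the number of edges is prescribed, the maximizers were found by Rowlinson [9]. Bıyıkoğlu and Leydold [2] found the maximizer among trees with a given degree sequence. For general connected graphs they obtained a necessary condition and observed that it is not sufficient. Further results are surveyed in [13], and the effect of degree-preserving rewiring is studied in [11]. To our knowledge, the complexity of the maximization problem has remained open. A hardness proof has little to work with, since the input contains no host graph, no weights and no forbidden edges.

We prove that $\rho^*(\mathcal G(D))$, $\rho^*(\mathcal D(D))$ and $\rho_*(\mathcal D(D))$ are NP-hard to approximate with additive error $N^{1-\varepsilon}$, for every fixed $\varepsilon>0$. In Sections 2 and 3 we encode an arbitrary integer quadratic form on $\{\pm1\}^n$ in a degree sequence. In Section 4 we show that the optimal graphs for this sequence correspond to maximizers of the form. This also gives unconditional examples on which local rewiring fails. Section 5 contains the hardness theorem and an approximation scheme for $\rho^*(\mathcal G(D))$. Minimization over $\mathcal G(D)$ is not considered here.

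Two known ideas are used in the reduction. First, after a large dominating clique is added to a graph, its spectral radius is governed by its numbers of walks, in lexicographic order; see W. Zhang [12]. Second, suitable degrees can force all edges on which a linear inequality is strict, as in the hardness proof for hypergraphic sequences in [5]. In our construction, walks of length three fix everything except $n$ odd cycles. Walks of length four force each cycle into one of its two orientations, and walks of length five evaluate the quadratic form.

Throughout, $\mathbf 1$ and $J$ are the all-ones vector and matrix. Given positive integers $b,\ell$ and a matrix $X$ of order $b\ell$, put
$$w_k(X)=b^{-k-1}\,\mathbf 1^TX^k\mathbf 1,\qquad \Phi_X(\mu)=\sum_{k\ge0}\frac{w_k(X)}{\mu^{k+1}},\qquad \|X\|=b^{-2}\sum_{u,v}|X_{uv}|.$$
The numbers $w_0,w_1,w_2$ depend only on the row and column sums. For 0–1 matrices we have
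$$0\le w_k(X)\le \ell^{k+1},\qquad |w_k(X)-w_k(Y)|\le k\ell^{k-1}\|X-Y\|, \tag{1.1}$$
the latter by telescoping $X^k-Y^k$. For an integer $m>4\ell$, let
$$\widehat X=\begin{pmatrix}X&J\\ J&J-I\end{pmatrix},$$
where the last block has order $bm$. We need a quantitative form of the walk comparison that also covers digraphs.

**Lemma 1** *Let $X,Y$ be 0–1 matrices of order $b\ell$. If $\Phi_X-\Phi_Y\ge\tau\ge0$ on $[m-1,2m]$, then $\rho(\widehat X)-\rho(\widehat Y)\ge b\tau$.*

**Proof:** The matrix $\widehat X$ is irreducible, so by symmetry its Perron vector can be written as $(x,\mathbf 1)$. For $\lambda=\rho(\widehat X)$ we have
$$\lambda x=Xx+bm\mathbf 1,\qquad \lambda=\mathbf 1^Tx+bm-1.$$
The number $\mu_X=\lambda/b$ lies in $[m-1,2m]$. Eliminating $x$ shows that it is a root of
$$h_X(\mu)=(\mu-m+1/b)/m-\Phi_X(\mu).$$
On this interval $\mu\ge4\ell$, so (1.1) gives $0<h_Y'<1$. Since $h_Y(\mu_X)\ge\tau$ and $h_Y(\mu_Y)=0$, we get $\mu_X-\mu_Y\ge\tau$. □

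## 2 Patterns with odd cycles

Fix a quadratic form
$$f(\sigma)=\sum_{i<j}c_{ij}\sigma_i\sigma_j,\qquad \sigma\in\{\pm1\}^n,\quad n\ge2,$$
with integers $c_{ij}=c_{ji}$, and let $s=n+\max|c_{ij}|$. We call a construction *polynomial* if its running time and the absolute values of all its numbers are bounded by a fixed polynomial in $s$.

A *pattern* is a symmetric matrix $S$ with entries $0,\frac12,1$ and with ones on the diagonal, whose entries $\frac12$ mark the edges of vertex-disjoint odd cycles $C_1,\dots,C_n$. Its row sums are integers. Let $C$ be the set of vertices on the cycles. We orient each cycle and write $u^+$ and $u^-$ for the successor and the predecessor of $u\in C$.

An integer vector $x$ *exposes* $S$ if, for some integer vector $a$,
$$\operatorname{sign}(2x_ux_v-a_u-a_v)=\operatorname{sign}\big(S_{uv}-\tfrac12\big)\quad\text{for all }u,v. \tag{2.1}$$
With $r_u=x_u^2-a_u$, the expression on the left becomes
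$$F(u,v)=r_u+r_v-(x_u-x_v)^2.$$
Hence the property is preserved by integer translations and positive integer dilations of $x$. Let $g^i$ be the vector with entries $x_{u^+}-x_{u^-}$ for $u\in C_i$ and zeros elsewhere.

**Lemma 2** *There is a polynomial construction of a pattern $S$ with all vertices in $C$, an exposing vector $x$ with distinct entries, and an integer $\gamma\ge2$, such that*
$$(g^i)^TSg^j=-\gamma c_{ij},\qquad i\ne j. \tag{2.2}$$

**Proof:** Put $q=8s$ and $\Gamma=q^2/4$. For $i<j$, let $\beta_{ij}=q$ and $\beta_{ji}=q-c_{ij}$. Define $\beta_{ii}$ by $\sum_j\beta_{ij}=\Gamma$. All these integers are positive, since $\Gamma\ge2qn$.

Put $Z=16n\Gamma+8$ and $L=(n^2+n)Z$. Label the unordered pairs $\{i,j\}$, including those with $i=j$, by distinct numbers $k(i,j)\in\{1,\dots,n^2\}$.

The vertices will be integers, with $x_u=u$. First introduce the *stations*
$$\begin{aligned}
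p_i&=-L-(n^2+i)Z,\qquad p_i'=p_i+4,\\
y_{ij}&=-L-k(i,j)Z+2[i>j], &&1\le j\le n,\\
z_{ij}&=L+8(2i\Gamma-\beta_{i1}-\dots-\beta_{ij}), &&0\le j\le n,
\end{aligned}$$
where $[\cdot]$ is the indicator. They are distinct even numbers. The intervals between consecutive terms of the sequence
$$p_i,\ z_{i0},\ y_{i1},\ z_{i1},\ \dots,\ y_{in},\ z_{in},\ p_i'$$
are called the *chords* of $C_i$. Insert the midpoint of each chord between its ends, and join $p_i'$ to $p_i$. This defines the oriented cycle $C_i$, of length $4n+5$.

Every chord contains $[-L,L]$. The sum of its ends has the form $-kZ+e+\zeta$, where $e\in\{0,2,4\}$ and $\zeta$ is a multiple of $8$ in $(0,Z-8]$. This sum determines $k,e,\zeta$, and therefore the chord. So the midpoints are distinct, and they lie in $(-L/2,0)$.

Set $r=8$ at each station, and $r=R^2-8$ at the midpoint of a chord of length $2R$. Define $S$ by (2.1). There are three cases.

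- For distinct stations, $F(u,v)=16-(u-v)^2$. This vanishes only for the pairs $\{p_i,p_i'\}$ and is positive only for the pairs $\{y_{ij},y_{ji}\}$.
- For a station $u$ and the midpoint of a chord $[v,v']$, we have $F=(v'-u)(u-v)$. This vanishes at the ends of the chord and is positive exactly inside it.
- For two midpoints, $F>2L^2-16-L^2/4>0$.

Thus $S$ is a pattern with cycles $C_1,\dots,C_n$.

Let $\lambda_Q$ be the signed length of a chord $Q$ in the direction of its cycle. These lengths sum to $4$ on each cycle. The vector $g^i$ is the sum of the following contributions: each chord $Q$ puts $\lambda_Q$ at its midpoint and $\lambda_Q/2$ at each of its ends, and the closing edge puts $-4$ at $p_i$ and at $p_i'$. In particular, its entry at $y_{ij}$ is $-4\beta_{ij}$.

For $i>j$, the product $(g^i)^TSg^j$ consists of four parts.

1. Pairs of stations give $16\beta_{ij}\beta_{ji}$.
2. Pairs of midpoints give $\sum\lambda_Q\lambda_{Q'}=16$, where $Q$ and $Q'$ run over the chords of $C_i$ and $C_j$.
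3. Any such $Q,Q'$ overlap, so exactly two of their four ends lie inside the other chord. Midpoints paired with ends therefore give $\sum\lambda_Q\lambda_{Q'}=16$.
4. The points $p_i,p_i'$ lie in no chord of $C_j$. The points $p_j,p_j'$ lie in precisely the first and the last chord of $C_i$, whose signed lengths sum to $8\Gamma+4$. Midpoints paired with closing edges therefore give $-8(8\Gamma+4)$.

The total is $16q(q-c_{ij})-64\Gamma=-16qc_{ij}$. □

## 3 Extension to a degree sequence

We now enlarge the pattern until the exposing vector coincides with the vector of row sums.

**Lemma 3** *Let $x>0$ expose $S$ with the vector $a$. Suppose that $t=x-S\mathbf 1\ge0$ and that $x_u\le x_v$ implies $t_u\le t_v$. For an integer $H\ge\max t_u$, add vertices $h_1,\dots,h_H$ and extend $S$ symmetrically by*
$$S'_{h_kh_l}=1,\qquad S'_{uh_k}=[k\le t_u].$$
*Then $(S'\mathbf 1)_u=x_u$ at all old vertices. Moreover, every extension of $x$ by integers larger than $R=\max_u\max\{|a_u|,2x_u+1\}$ exposes $S'$.*

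**Proof:** The row sums are immediate. By monotonicity, for each $h=h_k$ there is an odd number $\tau_h\in[1,R]$ such that $t_u\ge k$ if and only if $2x_u>\tau_h$. Put $a_h=x_h\tau_h$. For an old vertex $u$, the number
$$2x_ux_h-a_u-a_h=x_h(2x_u-\tau_h)-a_u$$
has the sign of $2x_u-\tau_h$. For new vertices $h,h'$, the corresponding number is $x_h(x_{h'}-\tau_h)+x_{h'}(x_h-\tau_{h'})>0$. □

The freedom in this lemma lets us prescribe the vector $S^2\mathbf 1$ on $C$ as well. This will remove all terms linear in $\sigma$ from the walk counts.

**Theorem 1** *There is a polynomial construction of a pattern $S$ exposed by $d=S\mathbf 1$, such that the entries of $d$ on $C$ are distinct, (2.2) holds for $x=d$ with some integer $\gamma\ge2$, and, for some integer $\Lambda$,*
$$(Sd)_u=\Lambda d_u,\qquad u\in C. \tag{3.1}$$

**Proof:** Start from Lemma 2 and let $\nu_0=|C|$. Replace each $x_u$ by $2\nu_0(x_u-\min x+1)$, which multiplies $\gamma$ by $4\nu_0^2$. Number the vertices so that $x_1<\dots<x_{\nu_0}$. Define the integer vectors $t=x-S\mathbf 1$ and $\omega=Sx$, and put $x_0=t_0=\omega_0=0$. Then $t_j-t_{j-1}\ge\nu_0\ge2$.

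Apply Lemma 3 with $H=t_{\nu_0}$. The $j$th *group* consists of the vertices $h_k$ with $t_{j-1}<k\le t_j$. Its members have a common row sum in $(H,H+\nu_0]$, and a vertex $u\in C$ is joined exactly to the groups $1,\dots,u$. We choose the new entries of $x$ so that their sum over the $j$th group is
$$\Lambda(x_j-x_{j-1})-(\omega_j-\omega_{j-1}). \tag{3.2}$$
By telescoping, this gives $(S'x)_u=\Lambda x_u$ on $C$.

Let
$$R_1=\max\{R,H+\nu_0\},\qquad R_2=R_1+12\nu_0^2+1,\qquad \Lambda=2\max\omega_j+(H+1)R_2.$$
Give all members of the $j$th group but one a common integer value $\alpha_j\in(R_1,R_2]$. The last value is determined by (3.2). It exceeds $R_1$ and is an injective function of $\alpha_j$.

Choose $\alpha_1,\alpha_2,\dots$ in turn so that values in different groups differ by more than $\nu_0$. This is possible, because at each step at most $4\nu_0(2\nu_0+1)\le12\nu_0^2$ choices are forbidden.

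Now $t'=x-S'\mathbf 1$ vanishes on $C$ and is positive on the new vertices, where $x$ is larger than on $C$. Row sums are equal within a group and differ by less than $\nu_0$ between groups. Hence $t'$ satisfies the monotonicity assumption of Lemma 3.

Apply that lemma again, adding a number of vertices that exceeds both $\max t'_u$ and the new value of $R$. Extend $x$ to these vertices by their actual row sums. The resulting vector exposes the pattern and equals its vector of row sums. The last vertices are not joined to $C$, so (3.1) holds. Neither extension affects (2.2). □

## 4 Optimal graphs

Let $S$ and $d$ be as in Theorem 1, and let $\nu$ be the order of $S$. Replace every vertex by a *class* of $b$ copies. We extend vectors to be constant on classes, and matrices to be constant on blocks. Put
$$\langle p,p'\rangle=b^{-1}p^Tp',\qquad |p|^2=\langle p,p\rangle,\qquad A\cdot p=b^{-1}Ap.$$
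In this notation the identities of Theorem 1 hold for every $b$. We write $O^*(t)$ for a quantity whose absolute value is at most $t$ times a fixed polynomial in $s$. This polynomial never depends on $b$.

Let $\mathcal A$ be the set of 0–1 matrices $A$ of order $b\nu$ with $A\cdot\mathbf 1=A^T\cdot\mathbf 1=d$. For $\sigma\in\{\pm1\}^n$, let $K_\sigma$ be the skew-symmetric matrix equal to $\sigma_i/2$ on the blocks $(u,u^+)$ and to $-\sigma_i/2$ on the blocks $(u,u^-)$, for $u\in C_i$, and to zero elsewhere. Then
$$A_\sigma=S+K_\sigma\in\mathcal A.$$
Put $g=\sum_ig^i$ and $\delta=K_\sigma\cdot d=\frac12\sum_i\sigma_ig^i$. By skew-symmetry and Theorem 1,
$$\begin{gathered}
\langle\delta,\mathbf 1\rangle=\langle\delta,d\rangle=\langle\delta,S\cdot d\rangle=0,\qquad |\delta|^2=\tfrac14|g|^2,\\
K_\sigma\cdot S\cdot d=\Lambda\delta,\qquad \langle\delta,S\cdot\delta\rangle=\mathrm{const}-\tfrac\gamma2f(\sigma).
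\end{gathered}\tag{4.1}$$
Here and below, constants are independent of $\sigma$ and $A$.

For $A\in\mathcal A$, let $E=A-S$, and let $\pi_u$ be the density of ones of $A$ in the block $(u,u^+)$. Define
$$\eta=b^{-2}\sum_{S_{\xi\zeta}\ne1/2}|E_{\xi\zeta}|,\qquad \theta=\sum_{u\in C}\pi_u(1-\pi_u).$$
Fix a vertex $u_i$ on each $C_i$. Set $\sigma_i(A)=1$ if $\pi_{u_i}\ge\frac12$, and $\sigma_i(A)=-1$ otherwise.

**Lemma 4** *For every $A\in\mathcal A$:*

1. *$\langle d,E\cdot d\rangle\le-\eta/2$.*
2. *The numbers $\langle d,E\cdot d\rangle$, $\langle S\cdot d,E\cdot d\rangle$ and $\langle S\cdot d,E^T\cdot d\rangle$ are $O^*(\eta)$.*
3. *$|E\cdot d|^2+|E^T\cdot d|^2\le\frac12|g|^2-\theta+O^*(\eta)$.*
4. *$\|A-A_{\sigma(A)}\|=O^*(\eta+\theta)$.*

**Proof:** The row and column sums of $E$ vanish, so
$$2\langle d,E\cdot d\rangle=b^{-2}\sum_{\xi,\zeta}E_{\xi\zeta}(2d_\xi d_\zeta-a_\xi-a_\zeta).$$
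By (2.1), the terms with $S_{\xi\zeta}=\frac12$ vanish. Every other term is at most $-|E_{\xi\zeta}|$ and is $O^*(|E_{\xi\zeta}|)$. This proves Item 1 and the first bound of Item 2.

Let $\eta_\xi=b^{-1}\sum_{\zeta:\,S_{\xi\zeta}\ne1/2}|E_{\xi\zeta}|$. Then $\eta_\xi\le\nu$ and $b^{-1}\sum_\xi\eta_\xi=\eta$. Outside the classes of $C$ we have $(E\cdot d)_\xi=O^*(\eta_\xi)$, while $S\cdot d-\Lambda d$ vanishes on these classes. Therefore $\langle S\cdot d-\Lambda d,E\cdot d\rangle=O^*(\eta)$. The same argument applies to $E^T$, which completes Item 2.

Let $\xi$ belong to the class of $u\in C$. Denote by $\varphi_\xi$ and $\varphi'_\xi$ the densities of ones of row $\xi$ in the blocks $(u,u^+)$ and $(u,u^-)$. The row sum gives $|\varphi_\xi+\varphi'_\xi-1|\le\eta_\xi$, and hence
$$(E\cdot d)_\xi=(\varphi_\xi-\tfrac12)g_u+O^*(\eta_\xi).$$
Since $g_u$ is a nonzero integer,
$$(E\cdot d)_\xi^2\le\tfrac14g_u^2-\varphi_\xi(1-\varphi_\xi)+O^*(\eta_\xi).$$
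The analogous estimate holds for a column $\zeta$ in the class of $u^+$, with its density $\psi_\zeta$ in the block $(u,u^+)$.

Regard this block as a function of a uniformly random position. Its variance is $\pi_u(1-\pi_u)$. After centering, its projections onto the functions of the row and of the column are $\varphi-\pi_u$ and $\psi-\pi_u$, and these are orthogonal. Thus $\operatorname{Var}\varphi+\operatorname{Var}\psi\le\pi_u(1-\pi_u)$, and
$$\mathbb E\,\varphi(1-\varphi)+\mathbb E\,\psi(1-\psi)=2\pi_u(1-\pi_u)-\operatorname{Var}\varphi-\operatorname{Var}\psi\ge\pi_u(1-\pi_u).$$
Summation over all rows and columns gives Item 3.

Finally, let $\pi'_u$ be the density in the block $(u,u^-)$. Averaging row and column sums over a class gives
$$|\pi_u+\pi'_u-1|\le\eta,\qquad |\pi_{u^-}+\pi'_{u^+}-1|\le\eta.$$
So $|\pi_{u^+}-\pi_{u^-}|\le2\eta$. Because $C_i$ is odd, steps of length two visit all its vertices, and every $\pi_u$ on $C_i$ is within $2\nu\eta$ of $\pi_{u_i}$. The latter is within $2\theta$ of $(1+\sigma_i(A))/2$. Hence all $\pi_u$ and $\pi'_u$ are within $O^*(\eta+\theta)$ of their values for $A_{\sigma(A)}$, which are $0$ or $1$. This proves Item 4. □

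We associate with $A$ two matrices:
$$X^+(A)=\begin{pmatrix}J-I&A\\A^T&0\end{pmatrix},\qquad X^-(A)=J-A.$$
They have order $b\ell$ with $\ell=2\nu$ and $\ell=\nu$, respectively. The sign $\kappa=+$ will refer to maximization, and $\kappa=-$ to minimization.

**Lemma 5** *Let $X=X^\kappa(A)$ and $X_\sigma=X^\kappa(A_\sigma)$. The numbers $w_3(X_\sigma)$ and $w_4(X_\sigma)$ do not depend on $\sigma$, and*
$$\begin{aligned}
\kappa\,(w_3(X)-w_3(X_\sigma))&\le-\eta/2,\\
\kappa\,(w_4(X)-w_4(X_\sigma))&\le-\theta/2+O^*(\eta),\\
\kappa\,w_5(X_\sigma)&=\mathrm{const}+\gamma_\kappa f(\sigma),
\end{aligned}$$
*where $\gamma_+=\gamma$ and $\gamma_-=\gamma/2$.*

**Proof:** Let $\kappa=+$. Put $p=A\cdot d$, $p'=A^T\cdot d$, $\alpha=\nu-1/b$ and $\alpha'=\langle\mathbf 1,d\rangle+\alpha^2$. Then
$$X\cdot\mathbf 1=(d+\alpha\mathbf 1,\ d),\qquad X\cdot X\cdot\mathbf 1=(P,P')=(p-d/b+\alpha'\mathbf 1,\ p'+\alpha d).$$
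Using $\langle\mathbf 1,p\rangle=\langle\mathbf 1,p'\rangle=|d|^2$ and $\langle d,p\rangle=\langle d,p'\rangle$, we obtain
$$w_3=\mathrm{const}+2\langle d,p\rangle,\qquad w_4=\mathrm{const}+|p|^2+|p'|^2+2(\alpha-1/b)\langle d,p\rangle.$$
For $A=A_\sigma$ we have $p=S\cdot d+\delta$ and $p'=S\cdot d-\delta$. By (4.1), in this case
$$\langle d,p\rangle=\langle d,S\cdot d\rangle,\qquad |p|^2=|p'|^2=|S\cdot d|^2+\tfrac14|g|^2.$$
Together with Items 1–3 of Lemma 4, this proves the statements on $w_3$ and $w_4$. Further,
$$w_5=\langle\mathbf 1,P\rangle^2-|P|^2/b+2\langle P,A\cdot P'\rangle.$$
After expansion, this is $2\langle p,A\cdot p'\rangle$ plus a fixed affine function of $\langle d,p\rangle$, $|p|^2$ and $|p'|^2$. For $A=A_\sigma$ the affine part is constant, and by (4.1)
$$\langle p,A_\sigma\cdot p'\rangle=\mathrm{const}-\langle\delta,S\cdot\delta\rangle+2\langle\delta,K_\sigma\cdot S\cdot d\rangle=\mathrm{const}+\tfrac\gamma2f(\sigma).$$

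Now let $\kappa=-$. Put $y=\nu\mathbf 1-d=X\cdot\mathbf 1=X^T\cdot\mathbf 1$ and
$$z=(J-S)\cdot y=\langle\mathbf 1,y\rangle\mathbf 1-\nu d+S\cdot d.$$
Then $X\cdot y=z+E\cdot d$ and $X^T\cdot y=z+E^T\cdot d$. Hence $w_3=\mathrm{const}-\langle d,E\cdot d\rangle$, and by Lemma 4
$$w_4=|z|^2+\langle E^T\cdot d,E\cdot d\rangle+O^*(\eta)\ge|z|^2-\tfrac14|g|^2+\tfrac12\theta+O^*(\eta).$$
For $A=A_\sigma$, the identities (4.1) give $w_4=|z|^2-\frac14|g|^2$ and $K_\sigma\cdot z=(\Lambda-\nu)\delta$. Consequently,
$$w_5=\langle z-\delta,(J-S-K_\sigma)\cdot(z+\delta)\rangle=\mathrm{const}+\langle\delta,S\cdot\delta\rangle+2\langle\delta,K_\sigma\cdot z\rangle=\mathrm{const}-\tfrac\gamma2f(\sigma).\qquad\square$$

Let $G^\kappa_\sigma=\widehat{X^\kappa(A_\sigma)}$. These matrices have order $N=b(\ell+m)$ and zero diagonal. Their row sums and their column sums form the same vector $D^\kappa$, which is independent of $\sigma$. Put
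$$\mathcal M^+=\mathcal G(D^+),\qquad \mathcal M^-=\mathcal D(D^-).$$
In $\mathcal M^\kappa$, a matrix is called *better* if it has a larger value of $\kappa\rho$.

**Theorem 2** *One can choose $m$ to be a fixed polynomial in $s$ so that the following holds for all $f$ and all $b\ge1$.*

1. *Every optimal member of $\mathcal M^\kappa$ is one of the matrices $G^\kappa_\sigma$.*
2. *Each $G^\kappa_\sigma$ is strictly better than every other member of $\mathcal M^\kappa$ that differs from it in fewer than $b^2/2$ edges.*
3. *If $f(\sigma)>f(\sigma')$, then $\kappa\,(\rho(G^\kappa_\sigma)-\rho(G^\kappa_{\sigma'}))\ge b\,(2m)^{-7}$.*
4. *All graphs in $\mathcal G(D^+)$ are connected split graphs, and $\rho^*(\mathcal D(D^+))=\rho^*(\mathcal G(D^+))$.*

Recall that a graph is *split* if its vertices can be partitioned into a clique and an independent set.

**Proof:** The last $bm$ entries of $D^\kappa$ equal $N-1$. So every member of $\mathcal D(D^\kappa)$ has the form $\widehat X$. For $\kappa=-$, the degrees imply $X=X^-(A)$ with $A\in\mathcal A$.

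For $\kappa=+$, subtract the number of ones in the last $b\nu$ columns of $X$ from the number in its first $b\nu$ rows. The result is $b\nu(b\nu-1)$. It is also the difference between the numbers of ones in the two diagonal blocks. These blocks must therefore be $J-I$ and $0$. The off-diagonal blocks are then $A$ and $B^T$ with $A,B\in\mathcal A$, and $A=B$ in the symmetric case. If $x$ is a Perron vector of $\widehat X$ with $x^Tx=1$, then
$$\rho(\widehat X)=x^T\widehat Xx=\tfrac12x^T\widehat{X^+(A)}\,x+\tfrac12x^T\widehat{X^+(B)}\,x\le\rho^*(\mathcal G(D^+)).$$
This proves Item 4. It also shows that every member of $\mathcal M^\kappa$ is $\widehat X$ with $X=X^\kappa(A)$, $A\in\mathcal A$.

Take $\sigma=\sigma(A)$ and suppose that $A\ne A_\sigma$. Then $\eta+\theta>0$ by Item 4 of Lemma 4. The terms of $\Phi_X-\Phi_{X_\sigma}$ with $k\le2$ vanish. We bound the terms with $k=3,4$ by Lemma 5, and the others by (1.1) and Lemma 4. For $\mu\in[m-1,2m]$ this gives
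$$\kappa\,(\Phi_X-\Phi_{X_\sigma})(\mu)\le-\frac{\eta}{2\mu^4}+\frac{-\theta/2+O^*(\eta)}{\mu^5}+\frac{O^*(\eta+\theta)}{\mu^6}\le-\frac{\eta+\theta}{4\mu^5},$$
provided that $m$ exceeds a fixed polynomial in $s$. By Lemma 1, $G^\kappa_\sigma$ is strictly better than $\widehat X$, which proves Item 1. If $A$ differs from some $A_{\sigma'}$ in fewer than $b^2/2$ entries, then $\sigma(A)=\sigma'$. This gives Item 2.

If $f(\sigma)>f(\sigma')$ and $m\ge2\ell^7+2$, then Lemma 5 and (1.1) give
$$\kappa\,(\Phi_{X_\sigma}-\Phi_{X_{\sigma'}})(\mu)\ge\mu^{-6}-2\ell^7\mu^{-7}\ge(2m)^{-7}.$$
Item 3 follows from Lemma 1. □

In a positive product family, every nonoptimal matrix can be improved by changing one row [7]. With prescribed degrees, even a small constant fraction of all edges may be insufficient.

**Corollary 1** *There are a constant $c>0$ and connected graphs $G$ of arbitrarily large order $N$, with degree sequences $D$, such that $\rho(G)\le\rho^*(\mathcal G(D))-cN$, while every nontrivial degree-preserving change of at most $cN^2$ edges decreases $\rho(G)$.*

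**Proof:** Take $f=\sigma_1\sigma_2$ and $G=G^+_{(1,-1)}$. Let $b\to\infty$ and use Items 2 and 3 of Theorem 2. □

## 5 Computing the optimal spectral radius for prescribed degrees

### 5.1 Hardness of approximation

**Theorem 3** *Fix $\varepsilon\in(0,1)$. Given $D\in\mathbb Z^N$ for which the relevant family is nonempty, it is NP-hard to approximate each of the values*
$$\rho^*(\mathcal G(D)),\qquad \rho^*(\mathcal D(D)),\qquad \rho_*(\mathcal D(D))$$
*with additive error $N^{1-\varepsilon}$. In each of the three problems, deciding whether a given matrix is optimal is coNP-complete. For the first problem, both statements hold even for sequences all of whose realizations are connected split graphs.*

**Proof:** It is NP-complete to decide whether a graph $H$ has an independent set of size $k\ge1$ [6]. Introduce 0–1 variables $z_0$ and $z_v$, $v\in V(H)$, and let
$$\Psi(z)=z_0\Big(3\sum_vz_v-2k+1\Big)-\sum_vz_v-2\sum_{uv\in E(H)}z_uz_v.$$
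We have $\Psi(0)=0$, and $\Psi(z)<0$ when $z_0=0$ and $z\ne0$.

For $z_0=1$, the value is $2(|U|-e(U))-2k+1$, where $U=\{v:z_v=1\}$ spans $e(U)$ edges. The maximum of $|U|-e(U)$ is the independence number of $H$. Thus $\max\Psi>0$ for a positive instance, and $0$ is the only maximizer for a negative one.

Substitute $z_i=(1-\sigma_i\sigma_*)/2$, with one additional sign $\sigma_*$. Then $4\Psi=\mathrm{const}+f(\sigma)$ for an integer form $f$ with polynomially bounded $s$. The point $z=0$ corresponds to $\sigma=\pm\mathbf 1$.

Apply Theorem 2 with a polynomially bounded $b$ such that $b^\varepsilon\ge4(2m)^8$. Let $G$ be the better of $G^\kappa_{\mathbf 1}$ and $G^\kappa_{-\mathbf 1}$. It can be found in polynomial time, since the largest real roots of characteristic polynomials of integer matrices can be compared exactly, and approximated, in polynomial time.

For a negative instance, $G$ is optimal by Items 1, 3 and 4 of Theorem 2. For a positive instance, Item 3 shows that the optimum is better than $\rho(G)$ by at least
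$$b\,(2m)^{-7}\ge 8m\,b^{1-\varepsilon}\ge4N^{1-\varepsilon},$$
where we used $N\le2bm$. This proves both hardness statements. Membership in coNP holds because a better matrix certifies nonoptimality. □

**Corollary 2** *Unless NP = coNP, the graphs of maximal spectral radius for their degree sequence cannot be characterized by certificates of polynomial size that are checkable in polynomial time. This remains true if the maximum is taken over connected graphs only.*

So, under this assumption, the necessary condition of [2] cannot be completed to an efficient criterion, and the eigenvector test of [7] has no exact analogue for these families.

### 5.2 An approximation scheme

Since the spectral radius is less than $N$, Theorem 3 excludes relative error $N^{-\varepsilon}$ unless P = NP. For undirected maximization, every constant relative error is attainable. We combine the edge shifting argument of [2] with Birgé's geometric partition for monotone densities [1] (see [4] for a discrete version).

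**Theorem 4** *Given $D$ with $\mathcal G(D)\ne\emptyset$ and $\varepsilon=1/k$ for an integer $k>8$, one can find $G\in\mathcal G(D)$ with $\rho(G)\ge(1-8\varepsilon)\rho^*(\mathcal G(D))$ in time $(N/\varepsilon)^{O(1/\varepsilon)}$.*

**Proof:** Assume that $D_1\ge\dots\ge D_N$ and write $\rho^*=\rho^*(\mathcal G(D))$. Choose $A\in\mathcal G(D)$ and $x\ge0$ with $x^Tx=1$ and $x^TAx=\rho^*$.

Suppose that $i<j$ and $x_i<x_j$. The vertex $i$ has at least $D_i-D_j$ neighbours that are different from $j$ and not adjacent to $j$. Transfer exactly that many of the corresponding edges from $i$ to $j$. This does not decrease $x^TAx$. Exchanging the names of $i$ and $j$ then gives an optimal pair with $x_i$ and $x_j$ interchanged. So we may assume that $x$ is nonincreasing. By optimality, $Ax=\rho^*x$.

Let $\mathcal J$ be the set of integers $\lceil(1+\varepsilon)^t\rceil\le N$, $t=0,1,\dots$. Let $\mathcal L$ consist of zero and the numbers $(1+\varepsilon)^{-t}\ge\varepsilon/N$, $t=0,1,\dots$. Denote by $j(i)$ the least element of $\mathcal J$ that is at least $i$.

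Each nonincreasing map $\chi:\mathcal J\to\mathcal L$ defines a *test vector* $y_i=\chi(j(i))$, with $y_i=0$ if $j(i)$ does not exist. The number of test vectors is at most
$$2^{|\mathcal J|+|\mathcal L|}=(N/\varepsilon)^{O(1/\varepsilon)}.$$
For each nonzero test vector, maximize $y^TGy/y^Ty$ over $G\in\mathcal G(D)$. This is a maximum-weight factor problem in the complete graph, which is solvable in polynomial time [10, Chapter 33]. Return the graph with the largest quotient.

To bound the error, put $\bar x_i=x_{j(i)}$, again with zero if $j(i)$ does not exist. Every integer $r\in[1,N]$ has an element of $\mathcal J$ in $[r/(1+\varepsilon),r]$. Hence each level set $\{i:\bar x_i^2>t\}$ has at least $1/(1+\varepsilon)$ times the size of the corresponding level set of $x$. Integration over $t$ gives $\bar x^T\bar x\ge1/(1+\varepsilon)$.

Round the entries of $\bar x$ down to $\mathcal L$. The result is a test vector $y$ with
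$$0\le y\le x,\qquad y^Ty\ge(1+\varepsilon)^{-3}-\varepsilon\ge1-4\varepsilon.$$
The angle $\phi$ between $x$ and $y$ satisfies $\cos^2\phi=(x^Ty)^2/y^Ty\ge y^Ty$. All eigenvalues of $A$ are at least $-\rho^*$, so
$$\frac{y^TAy}{y^Ty}\ge\rho^*(\cos^2\phi-\sin^2\phi)\ge(1-8\varepsilon)\rho^*.$$
The spectral radius of the returned graph is at least this quotient. □

Thus, for $\rho^*(\mathcal G(D))$ and every fixed $\varepsilon\in(0,1)$, additive error $\varepsilon N$ is attainable in polynomial time, while additive error $N^{1-\varepsilon}$ is NP-hard.
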